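\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\var}{Var}

\title{Sharp Decoupling Inequalities for Negative Definite Functions of Sums of Dependent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a finite sum of adapted random variables and let $S'$ be the sum of the decoupled tangent sequence. In the real square-integrable case, de la Pe\~na, Yao, Alemayehu and de la Pe\~na proved that $\E S^2\le 2\E S'^2$. We extend this inequality from the square to every continuous negative definite function $\psi\geq 0$ on a Polish abelian group, without assumptions on moments, sign or symmetry. For each integer $k\ge2$,
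\[
\E\psi(kS)\le 2k^2\,\E\psi(S'),
\]
which for $\psi(x)=x^2$ is exactly their inequality. The case $k=1$ is exceptional:
\[
\E\psi(S)\le \kappa\,\E\psi(S'),
\]
where $\kappa\in(3,3.08)$ is determined by an explicit differential equation. These constants are best possible for the class of negative definite functions, already on $\R$. We also prove that $\E\psi(S-S')\le2\E\psi(S')$, where $2$ is best possible for each individual $\psi\not\equiv0$. Applications include the bound $\E|S|^p\le\min\{2^{3-p},\kappa\}\E|S'|^p$ for $0<p\le2$, a Chebyshev-type inequality for heavy tails, and bounds for randomly stopped sums.
\end{abstract}

\section{Introduction}

\subsection{Background of tangent decoupling}

Tangent decoupling estimates a sum $S=\sum_{j=1}^n d_j$ of dependent random variables through a sum $S'=\sum_{j=1}^n e_j$ whose terms have the same conditional laws but are conditionally independent. The theory is presented in the books of Kwapie\'n and Woyczy\'nski (1992 \cite{KW}) and de la Pe\~na and Gin\'e (1999 \cite{dlPG}).

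Comparisons that hold up to some constant are known in great generality. Klass (1988 \cite{Klass}) obtained them for maxima of randomly stopped sums in Banach spaces. For real summands, Hitczenko (1994 \cite{Hit}) proved that $\|S\|_p\le K\|S'\|_p$ with one constant $K$ for all $p\ge1$. Cox and Veraar (2007 \cite{CV1}, 2011 \cite{CV2}) established moment inequalities for summands in $L^1$, and then in every $L^q$ and for every exponent $p>0$; see also Cox and Geiss (2021 \cite{CG}). These works do not identify best constants.

Sharp results are fewer. De la Pe\~na and Govindarajulu (1992 \cite{dlPGo}) found one for the second moment of a randomly stopped sum. The work closest to ours is that of de la Pe\~na, Yao, Alemayehu and de la Pe\~na (2025 \cite{source}), whose main theorem states that, for real square-integrable summands,
\begin{equation}\label{eq:source}
\E S^2\le 2\,\E S'^2,
\end{equation}
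with $2$ the best constant. Their proof uses the orthogonality of martingale differences, and it gives no information when the variance is infinite.

We show that \eqref{eq:source} is the quadratic case of an inequality that holds for every negative definite function $\psi$, that is, for the square of every translation-invariant Hilbertian pseudometric. This class contains $|x|^p$ for $0<p\le 2$ and bounded functions such as $1-\cos x$ and $x^2/(1+x^2)$. Our main result, Theorem \ref{thm:main}, determines for each integer $k\geq1$ the least $c_k$ such that $\E\psi(kS)\le c_k\E\psi(S')$ holds for the whole class:
\[
c_1=\kappa\in(3,3.08),\qquad c_k=2k^2\quad(k\ge2).
\]
Thus, for $k\geq 2$, no negative definite function needs a larger constant than the square does. For $k=1$ the constant $2$ fails, and the worst function is $1-\cos x$.

The proof draws on three known ideas. Comparing $e^{\ii tS}$ with the product of the conditional characteristic functions is the basis of Jakubowski's principle of conditioning (1986 \cite{Jak}). Our supermartingale is modeled on those of Az\'ema and Yor (1979 \cite{AY}); see Acciaio et al.\ (2013 \cite{ABPST}) for related discrete inequalities, and Peskir (1998 \cite{Peskir}) for the use of a nonlinear differential equation to find an optimal stopping boundary. Finally, inequalities for negative definite functions are commonly obtained by integrating over characters, as in Lifshits, Schilling and Tyurin (2012 \cite{LST}) for two i.i.d.\ vectors.

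Section \ref{sec:char} proves the inequalities for a single character. Section \ref{sec:main} contains the main theorems, their sharpness, and consequences for moments and tails. Section \ref{sec:stopped} treats randomly stopped sums.

\subsection{Definitions of decoupled sequences and negative definite functions}

Throughout, $\X$ is a Polish abelian group; the reader may keep $\X=\R$ in mind. The $\X$-valued sequence $d_1,\dots,d_n$ is adapted to a filtration $\{\F_j\}_{0\le j\le n}$, and $\nu_j$ is a regular conditional law of $d_j$ given $\F_{j-1}$.

\begin{definition}\label{def:dec}
A sequence $e_1,\dots,e_n$ is a \textbf{decoupled} version of $d_1,\dots,d_n$ if there is a $\sigma$-algebra $\G$, for which all $d_j$ are measurable, such that the conditional law of $(e_1,\dots,e_n)$ given $\G$ is $\nu_1\otimes\dots\otimes\nu_n$.
\end{definition}

Such a sequence is obtained on $\Omega\times\X^n$ by using $\nu_1\otimes\dots\otimes\nu_n$ as a kernel, with $\G=\F_n$. We write $S=\sum_j d_j$ and $S'=\sum_j e_j$. The definition in \cite{source} does not ask the $d_j$ to be $\G$-measurable. This matters only for statements about $S-S'$, because under either definition $S'$ has law $\E[\nu_1*\dots*\nu_n]$.

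\begin{definition}\label{def:nd}
A function $\psi:\X\to[0,\infty)$ is \textbf{negative definite} if it is continuous and even, $\psi(0)=0$, and $\sum_{j,l}u_ju_l\psi(x_j-x_l)\le0$ for all finite families of points $x_j\in\X$ and real numbers $u_j$ with $\sum_j u_j=0$.
\end{definition}

We use the following classical facts, which go back to Schoenberg (see \cite[Chapter 3]{BCR}). If $\psi$ is negative definite, then $\sqrt\psi$ is subadditive, and for every $t>0$ the function $e^{-t\psi}$ is positive definite. The functions
\begin{equation}\label{eq:psit}
\psi_t=(1-e^{-t\psi})/t
\end{equation}
are bounded and negative definite, and they increase to $\psi$ as $t\downarrow0$. The functions $\psi/(1+t\psi)$ and $\psi^\alpha$, $0<\alpha\le1$, are negative definite too. Examples are $1-\cos x$ on $\R$, the function $\|x\|_q^p$ on a separable $L^q$ space for $0<p\le q\le2$, and $\one_{\{x\ne0\}}$ on a countable discrete group.

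\section{Bounds for characteristic functions via a supermartingale}\label{sec:char}

In this section $\zeta_1,\dots,\zeta_n$ are adapted complex random variables with $|\zeta_j|=1$. Put
\[
\phi_j=\E[\zeta_j|\F_{j-1}],\quad Z_j=\prod_{l\le j}\zeta_l,\quad \Phi_j=\prod_{l\le j}\phi_l,\quad R_j=|\Phi_j|,\quad Y_j=R_j-\re(Z_j\overline{\Phi_j}).
\]
Then $0\le Y_j\le 2R_j\le 2$, $R_0=1$ and $Y_0=0$. We omit the index when $j=n$. If $\zeta_j=e^{\ii td_j}$, then $Z=e^{\ii tS}$ and $\Phi=\E[e^{\ii tS'}|\G]$.

\begin{lemma}\label{lem:super}
For every nondecreasing convex function $A\in C^1[0,1]$,
\[
\E\,[A(R)+A'(R)Y]\le A(1).
\]
\end{lemma}

\begin{proof}
The variables $s=|\phi_j|\le1$ and $R_j=sR_{j-1}$ are $\F_{j-1}$-measurable, and $\E[Z_j\overline{\Phi_j}|\F_{j-1}]=s^2Z_{j-1}\overline{\Phi_{j-1}}$. Hence
\[
\E[Y_j|\F_{j-1}]=s^2Y_{j-1}+s(1-s)R_{j-1}\le Y_{j-1}+R_{j-1}-R_j.
\]
Since $A$ is convex and $0\le A'(R_j)\le A'(R_{j-1})$, we get
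\begin{align*}
\E[A(R_j)+A'(R_j)Y_j|\F_{j-1}]&\le A(R_j)+A'(R_j)(R_{j-1}-R_j)+A'(R_j)Y_{j-1}\\
&\le A(R_{j-1})+A'(R_{j-1})Y_{j-1}.
\end{align*}
So $A(R_j)+A'(R_j)Y_j$ is a supermartingale, and it starts at $A(1)$.
\end{proof}

We will use $A(r)=r$, $A(r)=r^2$, and a third function, which defines $\kappa$. Let $B(\rho)=1+\rho/3$ for $0\le\rho\le2$. Continue $B$ to the right as the solution of
\begin{equation}\label{eq:ode}
B'(\rho)=\frac{1}{B(\rho)+\sqrt{B(\rho)^2-(\rho-1)^2}},\qquad B(2)=\frac53,
\end{equation}
in the region $B>\rho-1>0$, where the right side is smooth. Along this solution $0<B'\le3/5$, so $B(\rho)-(\rho-1)$ decreases at rate at least $2/5$. The solution therefore reaches the boundary of the region at a finite point. \emph{We call this point $\kappa$}, so that
\begin{equation}\label{eq:kappa}
B(\kappa)=\kappa-1,\qquad B(\rho)>\rho-1\quad\text{for }0\le\rho<\kappa.
\end{equation}
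Numerical integration gives $\kappa\approx3.04$; this value is not used below.

\begin{lemma}\label{lem:B}
The function $B$ is increasing, convex and $C^1$ on $[0,\kappa]$, and $3<\kappa<3.08$. Moreover,
\begin{equation}\label{eq:major}
\sqrt{(\rho-1)^2+2\rho a}\le B(\rho)+\rho B'(\rho)\,a\qquad(0\le\rho\le\kappa,\ 0\le a\le2).
\end{equation}
There is a nonincreasing function $a_*:[0,\kappa)\to(0,2]$ such that equality holds for $a=a_*(\rho)$.
\end{lemma}

\begin{proof}
On $[2,\kappa]$ let $D=\sqrt{B^2-(\rho-1)^2}$ and $h=B+D=1/B'$. Thus $D(2)=4/3$, $h(2)=3$ and $h(\kappa)=\kappa-1$. On $(2,\kappa)$ we have $BB'\le1$, and hence
\[
DD'=BB'-(\rho-1)<0,\qquad h'=\frac{hB'-(\rho-1)}{D}=-\frac{\rho-2}{D}<0.
\]
So $B'$ increases strictly from $1/3$ on $[2,\kappa]$, which proves the first assertion. It also gives $\kappa-1=B(\kappa)>1+\kappa/3$, that is, $\kappa>3$.

Put $T=\kappa-2$. As a function of $(\rho-2)^2$, the function $h$ has the decreasing derivative $-1/(2D)$, so it is concave. Since $h(\kappa)>2$, this gives $h(\rho)\ge3-(\rho-2)^2/T^2$. Therefore
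\[
T-\frac23=\int_2^\kappa\frac{d\rho}{h}\le T\int_0^1\frac{ds}{3-s^2}=T\,\frac{\log(2+\sqrt3)}{2\sqrt3}<0.381\,T,
\]
and $T<1.08$.

For $\rho\le2$, the left side of \eqref{eq:major} equals
\[
\sqrt{(1+\rho)^2-2\rho(2-a)}\le1+\rho-\frac{\rho(2-a)}{1+\rho}\le1+\rho-\frac{\rho(2-a)}{3}=B(\rho)+\rho B'(\rho)a,
\]
with equality at $a_*(\rho)=2$. For $\rho\ge2$ we have $(\rho-1)^2=h(B-D)$, so
\[
\sqrt{(\rho-1)^2+2\rho a}\le\frac h2+\frac{(\rho-1)^2+2\rho a}{2h}=B+\frac{\rho a}{h}.
\]
Equality holds when $(\rho-1)^2+2\rho a=h^2$, that is, at $a_*(\rho)=hD/\rho$. This function equals $2$ at $\rho=2$, and it is decreasing and positive on $[2,\kappa)$.
\end{proof}

From now on, $c_1=\kappa$ and $c_k=2k^2$ for integers $k\ge2$.

\begin{theorem}[Decoupling inequalities for one character]\label{thm:char}
For every integer $k\ge1$,
\begin{equation}\label{eq:char1}
\E(1-\re Z^k)\le c_k\,\E(1-\re\Phi).
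\end{equation}
In addition,
\begin{equation}\label{eq:char2}
\E\big(1-\re(Z\overline\Phi)\big)\le2\,\E(1-\re\Phi).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:super} with $A(r)=r$ reads $\E(1-\re(Z\overline\Phi))\le2\E(1-R)$, which implies \eqref{eq:char2}.

Next let $k\ge2$ and take $A(r)=r^2$. Since $2RY=|\Phi-RZ|^2$, the lemma gives $\E|\Phi-RZ|^2\le\E(1-R^2)$. This estimate takes the place of orthogonality in the proof of \eqref{eq:source}, and it yields
\begin{equation}\label{eq:RZ}
\E|1-RZ|^2\le2\E|1-\Phi|^2+2\E(1-R^2)=4\,\E(1-\re\Phi).
\end{equation}
We claim that $|1-z^k|\le k|1-rz|$ whenever $|z|=1$ and $r\ge0$. By conjugation we may write $z=e^{\ii x}$ with $0\le x\le\pi$. If $x\ge\pi/2$, then $k|1-rz|\ge k\ge2$, which suffices. If $x<\pi/2$, then $|1-rz|\ge\sin x$, and we need $2|\sin(kx/2)|\le k\sin x$. For $kx\le\pi$ this holds because $x\le kx/2$ and $(\sin u)/u$ decreases on $(0,\pi/2]$. For $kx>\pi$ it holds because $k\sin x\ge2kx/\pi>2$. The claim gives
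\[
1-\re Z^k=\tfrac12|1-Z^k|^2\le\tfrac12k^2|1-RZ|^2,
\]
and \eqref{eq:char1} follows from \eqref{eq:RZ}.

Finally let $k=1$. We have $|\kappa\Phi-Z|^2=(\kappa R-1)^2+2\kappa Y$, and $Y=Ra$ for some $a\in[0,2]$. By \eqref{eq:major} with $\rho=\kappa R$, and Lemma \ref{lem:super} with $A(r)=B(\kappa r)$,
\[
\E\re(\kappa\Phi-Z)\le\E|\kappa\Phi-Z|\le\E[B(\kappa R)+\kappa B'(\kappa R)Y]\le B(\kappa)=\kappa-1.
\]
Rearranging gives \eqref{eq:char1}.
\end{proof}

\section{Upper bounds for negative definite functions via tangent decoupling}\label{sec:main}

We now state the main results. No integrability is assumed, and expectations take values in $[0,\infty]$.

\begin{theorem}[Decoupling inequality for negative definite functions]\label{thm:main}
Let $d_1,\dots,d_n$ be an adapted sequence in a Polish abelian group $\X$, let $e_1,\dots,e_n$ be a decoupled version, and let $\psi$ be negative definite on $\X$. Then
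\begin{align}
\E\psi(kS)&\le2k^2\,\E\psi(S')\qquad\text{for every integer }k\ge2,\label{eq:maink}\\
\E\psi(S)&\le\kappa\,\E\psi(S'),\label{eq:main1}
\end{align}
where $\kappa$ is defined by \eqref{eq:ode} and \eqref{eq:kappa}. None of these constants can be replaced by a smaller one valid for all $n$, even for $\X=\R$ and $\psi(x)=1-\cos x$.
\end{theorem}

\begin{proof}
\emph{The inequalities.} Fix $t>0$. Bochner's theorem, applied to $\X$ with the discrete topology, gives a probability measure $\lambda$ on the compact group of all characters $\gamma$ of $\X$ such that $e^{-t\psi(x)}=\int\gamma(x)\,\lambda(d\gamma)$ for all $x$.

These characters need not be measurable, so we pass to a jointly measurable version. By separability and continuity, there are Borel maps $\pi_m:\X\to\X$ with countable range such that $\psi(x-\pi_mx)\le2^{-m}$ for all $x$. Since
\[
\int|\gamma(x)-\gamma(\pi_mx)|^2\lambda(d\gamma)=2-2e^{-t\psi(x-\pi_mx)}\le 2^{1-m}t,
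\]
for each $x$ we have $\gamma(\pi_mx)\to\gamma(x)$ for $\lambda$-almost every $\gamma$. Let $\chi_\gamma(x)=\lim_m\gamma(\pi_mx)$ where the limit exists, and $\chi_\gamma(x)=1$ elsewhere. This function is jointly measurable and has modulus one. For all finite families of points $x_j$ and integers $l_j$,
\[
\exp\Big(-t\psi\Big(\sum_jl_jx_j\Big)\Big)=\int\prod_j\chi_\gamma(x_j)^{l_j}\,\lambda(d\gamma).
\]

For each $\gamma$, form $Z$ and $\Phi$ from $\zeta_j=\chi_\gamma(d_j)$ and $\phi_j=\int\chi_\gamma\,d\nu_j$. Definition \ref{def:dec} gives $\E[\prod_j\chi_\gamma(e_j)|\G]=\Phi$. With $\psi_t$ as in \eqref{eq:psit}, Fubini's theorem yields
\begin{equation}\label{eq:transfer}
\begin{gathered}
t\,\E\psi_t(kS)=\int\E(1-\re Z^k)\,d\lambda,\qquad t\,\E\psi_t(S')=\int\E(1-\re\Phi)\,d\lambda,\\
t\,\E\psi_t(S-S')=\int\E\big(1-\re(Z\overline\Phi)\big)\,d\lambda.
\end{gathered}
\end{equation}
Integrating \eqref{eq:char1} gives $\E\psi_t(kS)\le c_k\E\psi_t(S')$. Monotone convergence as $t\downarrow0$ proves \eqref{eq:maink} and \eqref{eq:main1}.

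\medskip
\emph{Sharpness of $2k^2$.} We use the example of \cite{source} at a small scale. Let $d_1=\pm\delta$ with equal probabilities and $d_2=d_1$. Then $e_2=d_1$, while $e_1$ is an independent copy of $d_1$. For $\psi=1-\cos$,
\[
\frac{\E\psi(kS)}{\E\psi(S')}=\frac{2\psi(2k\delta)}{\psi(2\delta)}\longrightarrow2k^2\qquad(\delta\to0).
\]

\medskip
\emph{Sharpness of $\kappa$.} Fix $C\in(0,\kappa)$ and $0<\epsilon<\min\{1,a_*(C)\}$. Put
\[
\rho_j=C(1-\epsilon)^j,\qquad a_j=a_*(\rho_j),\qquad q_j=\epsilon/a_j\in[\epsilon/2,1),
\]
and choose $\theta_j\in(0,\pi]$ with $1-\cos\theta_j=a_j$. Let $X_1,X_2,\dots$ be independent, where $X_j$ takes each of the values $\pm\theta_j$ with probability $q_j/2$ and is zero otherwise. Then $\E e^{\ii X_j}=1-\epsilon$. Let $\tau$ be the first index with $X_\tau\ne0$. In the natural filtration, take $d_j=X_j\one_{\{\tau\ge j\}}$ and $\zeta_j=e^{\ii d_j}$ for $j\le n$.

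On $\{\tau=j\}$, $j\le n$, we have $C\Phi=\rho_j$ and $Z=e^{\pm\ii\theta_j}$. By the equality case of \eqref{eq:major}, on this event
\[
|C\Phi-Z|=H_j:=B(\rho_j)+g(\rho_j)a_j,\qquad\text{where }g(\rho)=\rho B'(\rho).
\]
The function $g$ is nonnegative and increasing, and convexity gives $B(\rho_{j-1})\le B(\rho_j)+\epsilon g(\rho_{j-1})$. Writing $P_j=\pro(\tau>j)=(1-q_j)P_{j-1}$, we obtain
\begin{align*}
\pro(\tau=j)H_j+P_jB(\rho_j)&=P_{j-1}\big[B(\rho_j)+\epsilon g(\rho_j)\big]\\
&\ge P_{j-1}B(\rho_{j-1})-\epsilon\big[g(\rho_{j-1})-g(\rho_j)\big].
\end{align*}
Summing over $1\le j\le n$ gives
\[
\E|C\Phi-Z|\ge B(C)-\epsilon g(C)-(1-\epsilon/2)^nB(C).
\]
By \eqref{eq:kappa}, the right side exceeds $C-1$ if we choose first $\epsilon$ small and then $n$ large.

Now append an $\F_n$-measurable real summand $d_{n+1}$ such that $e^{\ii d_{n+1}}(C\Phi-Z)=|C\Phi-Z|$. Its decoupled version is $e_{n+1}=d_{n+1}$. The extended sums satisfy
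\[
C\,\E\cos S'-\E\cos S=\E|C\Phi-Z|>C-1,
\]
which means that $\E(1-\cos S)>C\,\E(1-\cos S')$.
\end{proof}

\begin{remark}\label{rem:shift}
For $\psi(x)=x^2$, inequality \eqref{eq:maink} is \eqref{eq:source}. By appending a constant summand $-b$, we may replace $S$ and $S'$ by $S-b$ and $S'-b$ in Theorem \ref{thm:main}. For square-integrable summands, the choice $b=\E S=\E S'$ recovers the bound $\var(S)\le2\var(S')$ of \cite{source}, and hence the refined second moment bound given there.
\end{remark}

The next theorem bounds the distance between the two sums. Its constant is sharp for each function separately, and in particular for each power $|x|^p$ with $0<p\le2$.

\begin{theorem}[Distance from the decoupled sum]\label{thm:dist}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}\label{eq:dist}
\E\psi(S-S')\le2\,\E\psi(S').
\end{equation}
For every $\X$ and every negative definite $\psi\not\equiv0$, the constant $2$ is the best one valid for all $n$. If $\psi$ is also subadditive, then
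\begin{equation}\label{eq:three}
\E\psi(S)\le3\,\E\psi(S'),
\end{equation}
and $3$ is best possible for $\psi(x)=\one_{\{x\neq0\}}$ on $\Z/2\Z$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:dist} follows from \eqref{eq:char2} and \eqref{eq:transfer} on letting $t\downarrow0$. Together with $\psi(S)\le\psi(S-S')+\psi(S')$, it gives \eqref{eq:three}.

For sharpness, fix $x$ with $\psi(x)>0$ and $q\in(0,1)$. Let $X_j$ be i.i.d.\ with law $(1-q)\delta_0+\frac q2(\delta_x+\delta_{-x})$, let $\tau$ be the first index with $X_\tau\ne0$, and take $d_j=X_j\one_{\{\tau\ge j\}}$. We may take $S'=W_{\tau\wedge n}$, where $W$ is an independent random walk with the same step law. Put
\[
u_j=\E\psi(W_j),\qquad v_j=\tfrac12\E[\psi(W_j+x)+\psi(W_j-x)].
\]
Both sequences are $O(j^2)$, because $\sqrt\psi$ is subadditive. Also $u_1=q\psi(x)$ and $qv_j=u_{j+1}-(1-q)u_j$. As $n\to\infty$, we therefore have $\E\psi(S)\to\psi(x)$ and
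\begin{align*}
\E\psi(S')&\to L:=\sum_{j\ge1}q(1-q)^{j-1}u_j,\\
\E\psi(S-S')&\to\sum_{j\ge1}q(1-q)^{j-1}v_j=\frac{L/q-u_1}{1-q}-\frac{(1-q)L}{q}=2L+\frac{q\,(L-\psi(x))}{1-q}.
\end{align*}
By \eqref{eq:main1}, $\psi(x)\le\kappa L$. The limit of $\E\psi(S-S')/\E\psi(S')$ is thus at least $2-\kappa q/(1-q)$, which tends to $2$ as $q\to0$.

On $\Z/2\Z$ with $x=1$ we have $u_j=\frac12(1-(1-2q)^j)$, so $L=1/(3-2q)$. Hence $\psi(x)/L\to3$ as $q\to0$.
\end{proof}

For powers of a norm we obtain explicit constants in the moment inequalities of \cite{Hit,CV1,CV2}, in the range $p\le q\le2$.

\begin{theorem}[Moments of order at most two]\label{thm:moments}
Let $0<p\le q\le2$, and let the adapted sequence $\{d_j\}$ take values in $\R$ or in a separable $L^q$ space. Then
\begin{equation}\label{eq:moments}
\E\|S\|^p\le\min\{2^{3-p},\kappa\}\,\E\|S'\|^p.
\end{equation}
The constant may be replaced by $3$ if $p\le1$, and by $2$ if $p\ge1$ and the $d_j$ are martingale differences.
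\end{theorem}

\begin{proof}
Apply \eqref{eq:maink} with $k=2$, and \eqref{eq:main1}, to $\psi(x)=\|x\|^p$. If $p\le1$, this function is subadditive and \eqref{eq:three} applies. For martingale differences, $S$ is $\G$-measurable and $\E[S'|\G]=0$. If $p\geq1$, Jensen's inequality then gives $\E\|S\|^p\le\E\|S-S'\|^p$, and we use \eqref{eq:dist}.
\end{proof}

\begin{remark}[Behavior near $p=2$]
Let $C_p$ be the best constant in $\E|S|^p\le C_p\E|S'|^p$ for real summands. By \eqref{eq:moments}, $C_p\le2+O(2-p)$ as $p\uparrow2$. This order is exact, so the constant $2$ in \eqref{eq:source} fails for exponents slightly below two.

To see this, let $a=1/32$, and let $d_1$ take the values $-a,0,a$ with probabilities $\frac14,\frac12,\frac14$. Let $d_2=\varepsilon\one_{\{d_1=0\}}$ with an independent fair sign $\varepsilon$, and let $d_3=d_1+d_2$. Then $S'=e_1+\varepsilon'\one_{\{d_1=0\}}+d_3$, where $e_1$ and $\varepsilon'$ are independent copies of $d_1$ and $\varepsilon$. Hence
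\[
\E|S|^p=\frac{(2a)^p+2^p}{2},\qquad 2\E|S'|^p=\frac{3a^p+(2a)^p+2^p}{4}+\frac{(2+a)^p+(2-a)^p}{8}.
\]
The difference $f(p)=\E|S|^p-2\E|S'|^p$ vanishes at $p=2$. By convexity of $x^2\log x$ on $[1,3]$, we have $4f'(2)\le a^2\log(16a)<0$. Thus $C_p\ge2+c(2-p)$ for some $c>0$ and all $p<2$ sufficiently close to $2$.
\end{remark}

A bounded choice of $\psi$ gives a tail estimate that needs no moments. For square-integrable summands it reduces to the Chebyshev-type bound of \cite{source} when $b=\E S$ and $a\to\infty$.

\begin{theorem}[Chebyshev-type inequality]
For every real adapted sequence, every $b\in\R$ and all $a,t>0$,
\[
\pro(|S-b|\ge t)\le\Big(\frac{2}{t^2}+\frac{8}{a^2}\Big)\,\E\,\frac{(S'-b)^2}{1+(S'-b)^2/a^2}.
\]
\end{theorem}

\begin{proof}
The function $\psi(x)=x^2/(1+x^2/a^2)$ is negative definite and increases with $|x|$. By Markov's inequality, \eqref{eq:maink} and Remark \ref{rem:shift},
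\[
\psi(2t)\,\pro(|S-b|\ge t)\le\E\psi(2(S-b))\le8\,\E\psi(S'-b).\qedhere
\]
\end{proof}

\section{Bounding negative definite functions of randomly stopped sums}\label{sec:stopped}

The stopped-sum inequalities of \cite{dlPGo,source} concern second moments. The following extension also covers heavy-tailed steps.

\begin{theorem}
Let $X_1,X_2,\dots$ be independent $\X$-valued random variables with partial sums $T_n$. Let $\tau$ be an almost surely finite stopping time of their natural filtration, and let $\tau'$ be a copy of $\tau$ independent of $\{X_j\}$. For every negative definite $\psi$,
\[
\E\psi(T_\tau)\le\kappa\,\E\psi(T_{\tau'}),\qquad \E\psi(kT_\tau)\le2k^2\,\E\psi(T_{\tau'})\quad(k=2,3,\dots).
\]
If the $X_j$ are real, integrable and centered, then $\E|T_\tau|^p\le2\E|T_{\tau'}|^p$ for $1\le p\le2$.
\end{theorem}

\begin{proof}
The sequence $d_j=X_j\one_{\{\tau\ge j\}}$, $j\le n$, has the decoupled version $e_j=X_j'\one_{\{\tau\ge j\}}$, where $\{X_j'\}$ is an independent copy of $\{X_j\}$. So $S=T_{\tau\wedge n}$, and $S'$ has the law of $T_{\tau'\wedge n}$. Theorem \ref{thm:main} gives
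\[
\E\psi_t(kT_{\tau\wedge n})\le c_k\,\E\psi_t(T_{\tau'\wedge n}).
\]
Let $n\to\infty$ by bounded convergence, and then $t\downarrow0$ by monotone convergence.

In the centered case, $\E|T_m|^p$ is nondecreasing in $m$. Theorem \ref{thm:moments} therefore gives $\E|T_{\tau\wedge n}|^p\le2\E|T_{\tau'\wedge n}|^p\le2\E|T_{\tau'}|^p$, and Fatou's lemma completes the proof.
\end{proof}

\begin{remark}
For $p$-th moments, the inequality of Klass \cite{Klass} has the constant $20\cdot18^p$. It compares running maxima and holds in every Banach space. Ours concerns terminal values, and in the spaces of Theorem \ref{thm:moments} its constant is below $3.08$ throughout the range $0<p\le q\le2$.
\end{remark}

\section{Concluding Remarks}

The second moment inequality \eqref{eq:source} extends to all negative definite functions, and one family of supermartingales yields every sharp constant in Theorems \ref{thm:main} and \ref{thm:dist}.

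Commutativity cannot be removed from Theorem \ref{thm:main}, whatever the constant. Consider the group of maps $x\mapsto\pm x+m$, $m\in\Z$. The function $\psi(g)=g(0)^2$ is negative definite on it, since $\psi(g^{-1}h)=(g(0)-h(0))^2$. We compose random maps in $N$ stages. In stage $j$, we repeatedly apply either the identity or the reflection $x\mapsto2j-x$, with equal probabilities. The stage ends after the first step at which its number of reflections is even. After stage $N$ we translate by $-N$.

The composition is this translation, so its $k$-th power has $\psi=k^2N^2$. In the decoupled composition, each stage acts independently as the identity or as its reflection, with equal probabilities. If $j+V_j$ is the image of $0$ after stage $j$, then $V_0=0$ and $V_j=\pm(V_{j-1}-1)$ with independent fair signs. So the decoupled expectation of $\psi$ is $\E V_N^2=N$. For fixed $N$ all these values are bounded, and truncation at a large deterministic number of steps approximates the ratio $k^2N$.

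We have not determined the exact value of $C_p$ for $0<p<2$, and our results do not cover $p>2$. The proof of \eqref{eq:moments} treats each frequency separately, so a natural way to improve it would be to control several characters at once.

\end{document}
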